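# Dichotomy Theorems for Checking Consistency and Making Inferences from Propositional Conditional Probability Assessments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear programs that check consistency of conditional probability assessments, and that compute their natural extension, grow exponentially with the number of basic events. We determine when a restriction on the logical form of the assessments makes these problems tractable. Fix any finite set of forms of conditional event, whose arguments may be logically independent basic events or the sure and impossible events, and allow arbitrary rational lower probabilities. We prove that consistency, in the sense of avoiding uniform loss, is either polynomial or NP-complete. We also prove that natural extension to a conditional event given by its truth table is either polynomial or NP-hard. Each problem has three explicit tractable classes, and those for consistency are strictly larger. No conditioning event is assumed to have positive probability. For precise assessments in the same setting, de Finetti coherence is NP-complete for every form except the unconditional probability of one basic event or its complement.

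*Key words:* avoiding uniform loss; coherence; conditional probability; dichotomy theorem; natural extension; probabilistic logic; supermodularity

## 1 Introduction

### 1.1 The two problems on large possibility spaces

Suppose that lower probabilities $\underline P(A_i|B_i)=c_i$ $(i=1,\dots,k)$ are given. The *consistency problem* asks whether they avoid uniform loss. The *inference problem* asks for their natural extension $\underline E(A_0|B_0)$ to a further conditional event. Walley, Pelessoni and Vicig [19] solved both problems, which go back to Boole [3], by linear programming, allowing conditioning events of probability zero.

Their programs have a constraint for each possible outcome, and $m$ basic events generate $2^m$ outcomes. They therefore ended by asking for methods that do not list the possibility space. We identify the forms of assessment for which such a method can run in polynomial time, assuming P ≠ NP.

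Let $x_1,\dots,x_m$ be logically independent *basic events*, so that $\Omega=\{0,1\}^m$. A *form* is a pair $(A,N)$ of disjoint non-empty subsets of some $\{0,1\}^r$. It represents the conditional event $A|B$, where $B=A\cup N$. Thinking of a conditional bet, we say that tuples in $A$ *win*, tuples in $N$ *lose*, and all others are *void*.

A *language* $\Gamma$ is a fixed finite set of forms. To make an assessment in $\Gamma$, fill each position of a form with a basic event or a constant 0 or 1, allowing repetitions. This gives events $A_i$, $N_i$ and $B_i=A_i\cup N_i\ne\emptyset$. Then choose any rational $c_i\in[0,1]$. The constants let us obtain $\underline P(y)$ from $\underline P(y|x)$, for example. An upper probability for $(A,N)$ is a lower probability for $(N,A)$.

In the inference problem the query $A_0|B_0$ need not belong to $\Gamma$. It is given by its truth table on a set $K$ of basic events.

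### 1.2 Examples

Table 1 lists some consequences of our theorems.

*Table 1. Seven languages. The classes are defined in subsection 1.3.*

| | Assessments allowed | Class | Consistency | Inference |
|---|---|---|---|---|
| 1 | $\underline P(y\mid x)$, $\overline P(x)$ | supermodular | polynomial | polynomial |
| 2 | $\overline P(y\mid x\cap z)$ | decreasing | polynomial | polynomial |
| 3 | $\underline P(y\mid x\cup z)$, $\overline P(x)$ | nested | polynomial | NP-hard |
| 4 | $\overline P(y\mid x\cup y)$ | sparse | polynomial | NP-hard |
| 5 | $\underline P(y\mid x\cap z)$ | dense | polynomial | NP-hard |
| 6 | $\underline P(y\mid x\cap z)$, $\overline P(x)$ | none | NP-complete | NP-hard |
| 7 | $\underline P(x\mid x\ne y)$ | none | NP-complete | NP-hard |

Lines 3 and 6 show that disjunctive and conjunctive antecedents behave differently. We call the form in line 7, with $A=\{10\}$ and $N=\{01\}$, the *comparison*. Comparisons of basic events always avoid sure loss, since all the bets are void when no basic event occurs. Their difficulty appears only when zero probabilities are treated properly.

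### 1.3 The general classification

Identify a tuple with its set of ones, whose size is its *weight*, and identify a set of tuples with its indicator. A function $f$ is *supermodular* if
$$f(s)+f(t)\le f(s\cap t)+f(s\cup t)\tag{1}$$
for all $s,t$, and *submodular* if $-f$ is supermodular.

A substitution for which $A_i$ and $N_i$ are both non-empty defines a new form in the distinct basic events used. We call it a *minor*. Every form is a minor of itself, and every minor of a form in $\Gamma$ can be used in assessments. The *dual* of a form is obtained by interchanging 0 and 1 in all tuples.

**Definition 1** A form $(A,N)$ is:

(a) *supermodular* if $A$ is supermodular and $N$ is submodular;

(b) *nested* if $N$ is submodular, and $A$ satisfies (1) whenever some losing $n$ has $n=t$, $n\subseteq s\cap t$ or $n\supseteq s\cup t$;

(c) *decreasing* if, for each position, either that position is 1 in every losing tuple, or $A-N$ is non-increasing in it;

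(d) *sparse* if every minor satisfies one of the following, where $h$ is the least weight of its non-void tuples:

- no tuple of weight $h$ loses;
- exactly one tuple of weight $h$ loses, all its supersets lose, and every winning tuple contains a winning tuple of weight $h$.

A form is *increasing* if its dual is decreasing, and *dense* if its dual is sparse.

**Theorem 1** *The consistency problem for $\Gamma$ is solvable in polynomial time if the forms in $\Gamma$ are all nested, all sparse, or all dense. Otherwise it is NP-complete.*

**Theorem 2** *The inference problem for $\Gamma$ is solvable in polynomial time if the forms in $\Gamma$ are all supermodular, all decreasing, or all increasing. Otherwise it is NP-hard, even for unconditional queries with $|K|$ bounded. In that case it also remains NP-hard, under Turing reductions with conditional queries of bounded size, when the assessments are guaranteed to be consistent.*

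Supermodular forms are nested. Decreasing forms are sparse: in them, and so in their minors, $a\cap n$ wins whenever $a$ wins and $n$ loses, so no tuple of least weight loses. Lines 3–5 of Table 1 show that the inclusions are strict.

### 1.4 Previous work on the problems

Georgakopoulos, Kavvadias and Papadimitriou [8] proved that probabilistic satisfiability is NP-complete, even for clauses of two literals. Pitowsky [15] proved the same for membership of the correlation polytope. Lukasiewicz [13] showed that deduction from interval assessments of $P(y|x)$ is NP-hard. Our encoding of graph colouring follows [8,13]. Recently, Kaski, Mannila and Mohapatra [11] proved that bounding the probability of a union is NP-hard even for consistent data.

The closest work is that of Biazzo, Gilio, Lukasiewicz and Sanfilippo [2]. They established the complexity of both problems with zero probabilities, in general and for particular fragments. Other tractable cases come from restricting how the assessments overlap [1,13]. We place no restriction on overlap and classify all languages, as Schaefer [16] did for satisfiability.

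Row and column generation [10,19] require us to maximise $\sum_i\lambda_i(A_i-c_iB_i)$ over $\Omega$. Dichotomies for optimisation problems of this kind are known [4,6,18], but they do not give Theorem 1. In line 3 of Table 1 the maximisation includes vertex cover (put $y=1$), yet consistency is polynomial.

Two ingredients of our algorithms are borrowed. Successive removal of assessments is due to Coletti [5] and Gilio [9], and appears in dual form in [19]. The optimality of comonotone distributions for supermodular functions is classical [12], and has been used to compute probability bounds [14]. To our knowledge, the nested and sparse classes and both classifications are new.

### 1.5 Outline of the paper

Section 2 gives the algorithms for consistency, proves that all remaining languages are hard, and treats precise assessments. Section 3 classifies the inference problem. Section 4 lists the questions left open.

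### 1.6 Notation

A *measure* $P$ is a non-negative weighting of $\Omega$, not necessarily normalised, and $P(f)=\sum_\omega P(\omega)f(\omega)$. Products of events denote intersections. Put $G_i=A_i-c_iB_i$.

We say that $P$ *respects* an assessment if $P(G_i)\ge0$. In terms of the *odds* $\theta=c_i/(1-c_i)$, this means $P(A_i)\ge\theta P(N_i)$, read as $P(N_i)=0$ when $\theta=\infty$.

From now on $r$ is the largest arity in $\Gamma$, and constants in $O(\cdot)$ depend only on $\Gamma$. Replacing every form by its dual does not change the complexity of either problem. We use linear programming duality and polynomial-time solvability as in [17].

## 2 The consistency problem

### 2.1 Avoiding uniform loss (AUL)

The assessments *avoid uniform loss* [19] if there are no $\varepsilon>0$ and non-zero $\boldsymbol\lambda\ge\mathbf 0$ with $\sum_i\lambda_i(G_i+\varepsilon B_i)\le0$. By Ville's theorem of the alternative, this is equivalent to:
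$$\text{for every }\varepsilon>0,\text{ some measure has }P(G_i+\varepsilon B_i)>0\text{ for all }i.\tag{2}$$
The inequalities say that $P(B_i)>0$ and $P(A_i|B_i)>c_i-\varepsilon$. Since they are strict, $P$ can be taken positive on every outcome.

**Lemma 1** *(a) If some measure respects the assessments and gives positive mass to every $B_i$, then they AUL.*

*(b) If they AUL, then some measure respects them and gives positive mass to at least one $B_i$.*

**PROOF.** Part (a) follows from (2). For (b), restrict the measures in (2) to $\bigcup_iB_i$, normalise, and take a limit point as $\varepsilon\to0$. ♦

### 2.2 Algorithms for checking consistency

An assessment with $A_i=\emptyset$ and $c_i>0$ incurs uniform loss. One with $N_i=\emptyset$ or $c_i=0$ can be deleted, by (2). So assume in this subsection that every assessment comes from a minor.

Each measure gives a vector with coordinates $a_i=P(A_i)$ and $b_i=P(B_i)$. We shall replace the set of these vectors by a *small cone* $\mathcal C$. This is a cone of vectors with $0\le a_i\le b_i$, described by a rational linear system of polynomial size, possibly with auxiliary variables. Write $g_i=a_i-c_ib_i$. The analogue of (2) is:
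$$\text{for every }\varepsilon>0,\text{ some point of }\mathcal C\text{ has }g_i+\varepsilon b_i>0\text{ for all }i.\tag{3}$$

**Algorithm 1**

(a) Set $I=\{1,\dots,k\}$.

(b) Look for a point of $\mathcal C$ with $g_i\ge0$ $(i\in I)$ and $\sum_{i\in I}b_i=1$. If there is one, remove from $I$ every $i$ with $b_i>0$, and repeat (b).

(c) Accept if $I$ is empty.

**Lemma 2** *Algorithm 1 decides (3) in polynomial time.*

**PROOF.** Suppose that a point satisfies the inequalities in (3) for the reduced set $I$. Adding a large multiple of the point found in (b) satisfies the removed inequalities and leaves the others unchanged. So acceptance implies (3).

Conversely, suppose that (3) holds and $I\ne\emptyset$. Scale its points so that $\sum_Ib_i=1$, and let $\varepsilon\to0$. The projection of $\mathcal C$ onto the coordinates in $I$ is closed, so a limit point shows that (b) succeeds. At most $k+1$ linear programs are solved. ♦

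The same reasoning, applied to the cone of all measures, puts consistency in NP, as is known [2]. A certificate lists a basic solution for each step, and each such solution has at most $k+1$ atoms.

For a probability $\pi$ on tuples, with marginals $p_j$, let $\pi^*$ be the law of the tuple $\{j:U\le p_j\}$, where $U$ is uniform on $[0,1]$. This *comonotone* distribution has the same marginals and is supported on a chain.

**Lemma 3** *If $f$ is supermodular then $\pi^*(f)\ge\pi(f)$. If $(A,N)$ is nested, then:*

*(a) $\pi^*(N)>0$ implies $\pi^*(A)\ge\pi(A)$;*

*(b) the empty tuple or the full tuple wins.*

**PROOF.** Let $\sigma$ be a maximal chain containing the support of $\pi^*$, and let $f^\sigma$ be the affine function that agrees with $f$ on $\sigma$. Then $\pi^*(f)=\pi(f^\sigma)$.

If $f$ is supermodular on an interval with both ends in $\sigma$, then $f\le f^\sigma$ there. To see this, build a tuple from the lower end by adding its elements in the order of $\sigma$. Each increment of $f$ is at most the corresponding increment along $\sigma$. This proves the first statement.

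In (a), $\sigma$ contains a losing $n$, and $A$ is supermodular below $n$ and above $n$. Hence for every $t$,
$$A(t)\le A(t\cap n)+A(t\cup n)\le A^\sigma(t\cap n)+A^\sigma(t\cup n)=A^\sigma(t)+A^\sigma(n)=A^\sigma(t).$$

For (b), take a winning $a$ and a losing $n$. By (1), $a\cup n$ or $a\cap n$ wins. Suppose that $s=a\cup n$ wins. Applying (1) to $s$ and $t=n\cup s^c$, for which $s\cap t=n$, shows that the full tuple wins. The other case is dual. ♦

**Proposition 1** *Consistency is polynomial if all forms are nested.*

**PROOF.** Substitution preserves unions and intersections, so all minors are nested. Define the *local cone* by variables $p_0$ and $p_1,\dots,p_m\in[0,p_0]$, together with a measure $\pi_i$ on the values of the basic events in each assessment. Require $\pi_i$ to have total mass $p_0$ and marginals $p_j$. Put $a_i=\pi_i(A_i)$ and $b_i=\pi_i(B_i)$. This cone is small, and (2) implies (3).

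Conversely, take a point as in (3). Add a small multiple of the point given by the uniform measure and normalise, so that $p_0=1$ and $0<p_j<1$. Let $P$ be comonotone on $\Omega$ with these marginals. Its restriction to assessment $i$ is $\pi_i^*$.

By Lemma 3, $P(A_i)>0$ and $P(N_i)\le\pi_i(N_i)$, and either $P(N_i)=0$ or $P(A_i)\ge\pi_i(A_i)$. In both cases $P(A_i|B_i)\ge\pi_i(A_i|B_i)$, which gives (2). ♦

**Proposition 2** *Consistency is polynomial if all forms are sparse, or all are dense.*

**PROOF.** By duality, assume that they are sparse. Use the cone of measures on the $O(m^r)$ outcomes of weight at most $r$. Clearly (3) implies (2).

Conversely, take a strictly positive $P$ as in (2). Let $q(\omega)$ be the $P$-mass of the outcomes containing $\omega$, and put $P_\gamma(\omega)=\gamma^{|\omega|}q(\omega)$ for $|\omega|\le r$. If the minor used in assessment $i$ has least weight $h$, then as $\gamma\to0$,
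$$\gamma^{-h}P_\gamma(A_i)\to\sum_{a\text{ wins},\,|a|=h}q(a),\qquad \gamma^{-h}P_\gamma(N_i)\to\sum_{n\text{ loses},\,|n|=h}q(n).$$
Under the first alternative in Definition 1(d), $P_\gamma(A_i|B_i)\to1$. Under the second, the first limit is at least $P(A_i)$ and the second is at most $P(N_i)$. So $P_\gamma$ satisfies all the strict inequalities when $\gamma$ is small. ♦

### 2.3 Encoding a colouring problem

Deciding whether a graph $H$ of maximum degree at most four is 3-colourable is NP-complete [7]. For each vertex introduce three basic events, its *colour events*. A *conflict* is a pair of colour events for one vertex, or for one colour at adjacent vertices. Order each conflict arbitrarily. Let $\nu$ be the number of vertices plus the number of conflicts, and put $\delta=1/(7\nu)$.

If $H$ is colourable, randomly permuting the colours of one colouring gives a *colouring distribution*. Under it each colour event has probability $1/3$, and each conflict is uniform on $\{00,10,01\}$.

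**Lemma 4** *If a probability has $P(x)\ge1/3-\delta$ for all colour events and $P(xy)\le\delta$ for all conflicts, then $H$ is colourable.*

**PROOF.** By Bonferroni's inequality, each vertex has no colour with probability at most $6\delta$. So the probability that some vertex has no colour, or that both events of some conflict occur, is at most $6\delta\nu<1$. ♦

Each reduction describes a *reference measure* $R$, built from a colouring distribution. Every assessment is *calibrated*, meaning that $R(B_i)>0$ and $c_i=R(A_i|B_i)$. Thus $P$ respects it exactly when
$$P(A_i)R(N_i)\ge R(A_i)P(N_i).\tag{4}$$
The values of $R$ that we use do not depend on the colouring. They can therefore be computed for every $H$, and the notation $R(\cdot)$ refers to these numbers even when $H$ is not colourable.

If $H$ is colourable, the assessments AUL by Lemma 1(a). It remains each time to derive a colouring from a measure $P$ as in Lemma 1(b).

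### 2.4 The comparison form

**Proposition 3** *If the comparison is a minor of a form in $\Gamma$, consistency is NP-hard.*

**PROOF.** Write $[u,v;\theta]$ for the assessment $P(u\setminus v)\ge\theta P(v\setminus u)$. For finite $\theta$ it says that $P(u)-P(v)\ge(\theta-1)P(v\setminus u)$. For $\theta=\infty$ it says that $v\subseteq u$ almost everywhere.

Introduce basic events $z_0,z_1,w_2,w_4$, and a companion $\bar x$ for each colour event $x$. Colour events have *type* 2 and companions have type 4. The reference measure has two parts.

- The first has mass 6. On it $z_1=1$, $z_0=0$, the colour events follow a colouring distribution, $\bar x=1-x$, and $w_j$ has mass $j+1$.
- The second has mass 1. On it $z_0$ and all $x,\bar x$ equal 1, and $z_1=w_2=w_4=0$.

The following assessments are calibrated:

- $[z_1,z_0;6]$ and $[z_0,z_1;1/6]$;
- $[z_1,w_j;\infty]$ and $[w_j,z_0;j+1]$, for $j=2,4$;
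- $[e,z_0;\infty]$, $[z_1,e;6-j]$ and $[e,w_j;1]$, for each event $e$ of type $j$;
- $[x,\bar x;1/2]$ for each colour event, and $[\bar x,y;\infty]$ for each conflict $(x,y)$.

Let $P$ respect them. Put $\rho=P(z_0\setminus z_1)$ and $W=z_1\setminus z_0$, so that $P(W)=6\rho$. For $e$ of type $j$,
$$\begin{aligned}5\rho&=[P(z_1)-P(e)]+[P(e)-P(w_j)]+[P(w_j)-P(z_0)]\\&\ge(5-j)P(e\setminus z_1)+jP(z_0\setminus w_j)\ \ge\ 5\rho.\end{aligned}$$
Equality holds throughout. Hence, almost everywhere, $z_0\subseteq e\subseteq z_0\cup z_1$ and $z_0z_1\subseteq w_j\subseteq z_1$. Also $P(eW)=j\rho$.

If $\rho=0$, all the basic events agree almost everywhere and every conditioning event is null. So $\rho>0$ for a measure as in Lemma 1(b).

With $o=P(x\bar xW)$, the assessment $[x,\bar x;1/2]$ gives $2\rho-o\ge(4\rho-o)/2$, so $o=0$. Therefore $P(xyW)=0$ for each conflict, and Lemma 4 applies to $P(\cdot|W)$. ♦

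### 2.5 Languages that can fix the probabilities of basic events

The tools of this subsection will be used again in Section 3.

Each colour event is in at most six conflicts. We can therefore divide the colour events greedily into seven classes, with no conflict inside a class. For a small rational $\eta>0$, let $R$ be a probability with ten *states*.

- In the main state, of probability $1-9\eta$, the colour events follow a colouring distribution.
- There are nine auxiliary states, each of probability $\eta$. In one no colour event occurs, in one they all occur, and in each of the others exactly one class occurs.

Every conflict takes each of its four values in some auxiliary state. For each set $S$ of states, introduce a basic event $y_S$ which under $R$ is the indicator of $S$.

For a function on $\{0,1\}^2$, write $\Delta f=f(00)+f(11)-f(10)-f(01)$.

**Lemma 5** *Let $P$ be a probability with $P(x)=R(x)+O(\eta)$ for all colour events. Suppose that for each conflict $(x,y)$ there is a function $f(x,y)$ with $|f|\le1$, $\Delta f\le-1/4$ and $P(f)\ge R(f)-O(\eta)$. If $\eta$ is a sufficiently small constant multiple of $\delta$, then $H$ is colourable.*

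**PROOF.** The function $f$ is an affine function plus $(\Delta f)xy$. Hence $P(xy)\le R(xy)+O(\eta)=O(\eta)$. Apply Lemma 4. ♦

**Lemma 6** *Suppose that a binary form is neither supermodular nor a comparison. Then for this form or its dual, the calibrated assessment on a conflict has $\Delta G\le-1/4$ when $\eta$ is small.*

Since $P(G)\ge0=R(G)$, this assessment supplies the function $f=G$ for Lemma 5.

**PROOF.** We have $\Delta G=(1-c)\Delta A-c\Delta N$. By continuity it suffices to prove that $R(B)>0$ and $\Delta G\le-1/3$ when $\eta=0$.

If $\Delta N>0$, dualise if necessary so that $11$ loses. Then $R(A)\ge1/3$ and $c\ge1/3$, which settles the case $\Delta A\le0$. If $\Delta A>0$, then $A=\{00\}$ and $N=\{11\}$, so $c=1$ and $\Delta G=-1$.

Otherwise $\Delta N\le0$ and $\Delta A<0$. Then one of $10,01$ loses, the other wins, and neither $00$ nor $11$ wins. Exactly one of $00,11$ loses, because $\Delta N\le0$ and the form is not a comparison. Dualise so that it is $11$. Then $c=1/2$ and $\Delta G=-1/2$. ♦

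Given a set $Q$ of one or two positions, a *face* $F$ consists of the tuples with specified values outside $Q$. Write $A_F,N_F$ for the restrictions to $F$, viewed as functions of the positions in $Q$. Recall that a function is supermodular exactly when $\Delta\ge0$ on every two-dimensional face.

Fill $Q$ with a colour event or a conflict. To *switch from $F$ to $F'$ in the auxiliary state $\beta$*, put constants where the two faces agree. Fill the positions where they differ with $y_{\{\beta\}}$ or $y_{\{\beta\}^c}$, so that under $R$ the tuple lies in $F'$ in state $\beta$ and in $F$ otherwise.

Suppose that a probability $P$ respects the resulting calibrated assessment, and that $P(y_S)=R(y_S)$ for all $S$. The tuple then lies in $F$ with probability at least $1-2\eta$, and (4) gives two rules.

**(W)** If $P(A)\le\eta=R(A)$, then $P(N)\le R(N)$, so $P(N_F)\le R(N_F)+O(\eta)$.

**(L)** If $P(N)=\eta=R(N)$, then $P(A)\ge R(A)$, so $P(A_F)\ge R(A_F)-O(\eta)$.

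**Proposition 4** *Suppose that $\underline P(x)$ and $\overline P(x)$ are both available as minors, and some form is not nested. Then consistency is NP-hard.*

**PROOF.** By Proposition 3, assume that no minor is a comparison. Fix the probabilities of all colour events and all $y_S$ at their reference values. A measure as in Lemma 1(b), once normalised, has these marginals. We add one assessment for each conflict so that Lemma 5 applies. The hypotheses are self-dual, so we may dualise $\Gamma$ when convenient.

If some binary minor is not supermodular, use Lemma 6. Assume now that all binary minors are supermodular, and take a form $(A,N)$ that is not nested.

Suppose first that $N$ is not submodular. Then $\Delta N_F>0$ on some face $F$. No tuple of $F$ wins, since otherwise $F$ would be a binary minor. Choose a face $F'$ that contains a winning tuple $a$ and differs from $F$ in as few positions as possible. Switch to $F'$ in a state where the conflict agrees with $a$, so that $R(A)=\eta$. By minimality, winning requires every differing position to take its value in $F'$. Hence $P(A)\le\eta$, and (W) supplies $f=-N_F$.

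Suppose next that $N$ is submodular. Then $A$ violates (1) for some $s,t,n$ as in Definition 1(b). None of $s,t,s\cap t,s\cup t$ loses, since these four tuples would then form a binary minor that is not supermodular. After dualising if necessary, $n$ strictly contains $s\cup t$.

Fill $s\setminus t$ with $x$, $t\setminus s$ with $y$, $n\setminus(s\cup t)$ with $w$, $s\cap t$ with 1, and the rest with 0. In this minor, the face $F$ given by $w=0$ has no losing tuple, and $\Delta A_F<0$. By submodularity,
$$N(x,y,1)\ge N(1,1,1)+N(x,y,0)-N(1,1,0)=1.$$
Thus $N=w$. Take $w=y_{\{\beta\}}$ for any auxiliary state $\beta$. Then (L) supplies $f=A_F$. ♦

### 2.6 The remaining languages

Assume throughout this subsection that neither $\underline P(x)$ nor the comparison is available as a minor. The first assumption means that no losing tuple is contained in a winning one. It follows that in every minor,
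$$a\text{ wins and }n\text{ loses}\ \Longrightarrow\ a\cap n\text{ wins or }a\cup n\text{ loses}.\tag{5}$$
Indeed, $a\cap n$ cannot lose and $a\cup n$ cannot win, and if both were void we would have a comparison.

We can no longer fix probabilities, but we can fix ratios of masses. A *2-link* is a minor on $(g,u,v)$ in which tuples of weight less than 2 are void, $\{g,u\}$ wins, and $\{g,v\}$ and $\{g,u,v\}$ lose. A *1-link* is a minor on $(u,v)$ in which $\emptyset$ is void, $\{u\}$ wins, and $\{v\}$ and $\{u,v\}$ lose. For a 1-link, read $g$ as the constant 1.

**Lemma 7** *Given a link and a rational $\theta>0$, there are at most three assessments on $(g,u,v)$ with the following properties.*

*(a) A measure respecting them has $P(gu)=\theta P(gv)$ and $P(guv)=0$. It gives each conditioning event mass at most $P(gu)+P(gv)$.*

*(b) They are calibrated for any $R$ with $R(uv)=0$ and $R(gu)=\theta R(gv)>0$.*

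**PROOF.** Use the link on $(g,u,v)$ at odds $\theta$, and on $(g,v,u)$ at odds $1/\theta$. If it is a 2-link in which $\{u,v\}$ wins, also use it on $(u,g,v)$ with $c=1$, which forces $P(uv)=0$. In every case
$$P(gu)-P(guv)\ge\theta P(gv),\qquad P(gv)-P(guv)\ge P(gu)/\theta.$$
So $P(guv)=0$ and both are equalities. If the tuple $\{u,v\}$ of a 2-link loses, equality forces its mass to be zero too. This proves (a), and (b) follows by substitution. ♦

**Proposition 5** *Under the assumptions of this subsection, if some form is not sparse then consistency is NP-hard.*

**PROOF.** We first describe a construction that uses an $\ell$-link, where $\ell\in\{1,2\}$. We then complete it in each of the ways that sparseness can fail.

*The construction.* Introduce basic events $Z,z$ if $\ell=1$, and $g,Z,Z',z_1,z_2$ if $\ell=2$. We allow $Z'=g$. Put $W=Z$ and $O=z$ in the first case, and $W=ZZ'$ and $O=z_1z_2$ in the second. Let $L=12/\delta$.

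The reference measure has a main part of mass 3. On it $g$ and $W$ occur, the colour events follow a colouring distribution, and no other basic event occurs. There is an atom of mass 1 at which only the events of $O$ occur. Further atoms will be named by listing the basic events that occur there.

For each colour event $x$ we shall make one calibrated *containment assessment*. It involves $x$, $g$ and the events of $W$, and its tuples of weight less than $\ell$ are void.

We also *tie* each product $J\ne O$ of $\ell$ distinct basic events in that assessment, by imposing $P(J)=R(J)P(O)$. In every case below $R(J)>0$.

- If $\ell=1$, apply Lemma 7 to $J$ and $z$.
- If $\ell=2$ and $J=uv$, take a new basic event $w$ and add atoms $\{u,w\}$ and $\{w,z_1\}$ of mass 1. Apply Lemma 7 to $(u,v,w)$, $(w,u,z_1)$ and $(z_1,w,z_2)$, with $\theta=R(uv)$, 1 and 1 respectively. The new atoms are void for all containment assessments.

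Finally, apply Lemma 7 to $(g,x,y)$ with $\theta=1$, for every conflict. The hypothesis of Lemma 7(b) holds in all these applications.

Let $P$ be as in Lemma 1(b). If $P(O)=0$, all tied products are null, and so are all conditioning events. We may therefore scale $P$ so that $P(O)=1$. Then $P(W)=3$, $P(gx)=1$, and $P(gxy)=0$ for each conflict. The containment assessment will ensure that
$$P(gx\setminus W)\le36/L.\tag{6}$$
Lemma 4, applied to the events $gx$ under $P(\cdot|W)$, then gives a colouring.

*The containment assessment.* Take a minor that violates Definition 1(d), with least weight $h$. Some tuple $n$ of weight $h$ loses. For any winning $a$, the tuple $a\cap n$ is a proper subset of $n$ and so is void. By (5), $a\cup n$ loses. Filling $a\setminus n$ with $u$ and $n\setminus a$ with $v$ thus gives a 1-link. Here and below, positions not mentioned are given their values in $a$.

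*Case 1: some inclusion-minimal winning $a$ and some losing $n$ of weight $h$ have $|a\setminus n|\ge2$.* Take $\ell=1$. Fill $a\setminus n$ with $x$ and $Z$, using both, and fill $n\setminus a$ with $z$. Proper subsets of $a$ are void, and the ties make $z$ disjoint from $x$ and $Z$ almost everywhere. So $P(A)=P(xZ)$ and $P(N)=1$. Since $R(A)=R(N)=1$, we get $P(xZ)\ge1$, which gives (6).

If Case 1 does not apply, every minimal winning tuple has weight $h$, since it meets $n$ in fewer than $h$ positions. Fix such a tuple $a$. Every losing tuple of weight $h$ can then be written $a-i+j$, obtained by removing one position $i$ and adding another position $j$. Only two kinds of violation remain.

*Case 2: a losing $n=a-i+j$ has a superset $t$ that does not lose.* We may assume that $i\notin t$. Indeed, if $i\in t$ and $t-i$ loses, then (5) for $a$ and $t-i$ makes $t$ lose. Also $t$ is void, because it contains $n$.

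Take $\ell=1$ and a new basic event $e$, with an atom $\{e\}$ of mass $L$. Fill $i$ with $e$, $j$ with $x$, and $t\setminus n$ with $Z$. Then $\{e\}$ wins, $\{x\}$ loses and $\{x,Z\}$ is void.

Let $\chi=1$ if $\{Z\}$ loses, and $\chi=0$ otherwise, so that $R(N)=2\chi$. By (5), $\{e,x\}$ loses, and so does $\{e,Z\}$ when $\chi=1$. Since $P(Z\setminus x)\ge2$,
$$P(N)\ge R(N)+P(gx\setminus W).\tag{7}$$

*Case 3: two different tuples $a-i+j$ and $a-i'+j'$ lose, together with all their supersets.* If $i=i'$, take $\ell=1$ and $e$ as in Case 2. Fill $i,j,j'$ with $e,x,Z$.

If $i\ne i'$, the positions $(i',i,j)$ give a 2-link, and we take $\ell=2$. Fill $i',j,i,j'$ with $x,g,Z,Z'$, where $Z'=g$ if $j=j'$. For each colour event $x$, add an atom $\{x,Z\}$ of mass $L$. It wins for the containment assessment of $x$, and is void for the other containment assessments.

In both situations $R(N)=3$ and $N\supseteq gx\cup W$, so (7) holds again.

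In Cases 2 and 3 we have $R(A)\ge L$ and $R(N)\le3$. Every winning tuple contains $\ell$ basic events, so $P(A)$ is at most the sum of the tied masses. That sum is at most $L+12$. By (4),
$$P(N)\le R(N)(L+12)/L\le R(N)+36/L.$$
Together with (7), this gives (6). ♦

**PROOF of Theorem 1.** The tractable cases and membership of NP were proved in subsection 2.2. Suppose that none of the three conditions holds. If some minor is a comparison, apply Proposition 3. If both $\underline P(x)$ and $\overline P(x)$ are available, apply Proposition 4. Otherwise dualise if necessary so that $\underline P(x)$ is unavailable, and apply Proposition 5. ♦

### 2.7 Checking coherence of precise assessments

A precise assessment for $(A,N)$ is a pair of lower assessments, for $(A,N)$ and $(N,A)$, whose values sum to one. Precise assessments are coherent in de Finetti's sense exactly when these pairs AUL [19, Lemma 2].

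**Corollary 1** *Fix any form other than the unconditional probability of one argument or its complement. De Finetti coherence of precise assessments of that form, with constants allowed as arguments, is NP-complete.*

**PROOF.** Let $\Gamma=\{(A,N),(N,A)\}$, and suppose that both forms are sparse. A non-void tuple of least weight lies in one of the two sets, say $N$. Then the full tuple is in $N$, and $A$ also has a tuple of least weight. Sparseness of $(N,A)$ now puts the full tuple in $A$, a contradiction. Dually, the forms are not both dense.

Suppose that both are nested. By Lemma 3(b) we may assume that the full tuple is in $A$ and the empty tuple is in $N$. Definition 1(b) then makes each of $A$ and $N$ both supermodular and submodular, hence affine. So $A(t)=t_j$ and $N(t)=1-t_{j'}$, and disjointness gives $j=j'$. This is the excluded form.

Theorem 1 therefore gives hardness for $\Gamma$. All the assessments in our reductions are calibrated, so making them precise preserves the answer. ♦

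## 3 The inference problem

### 3.1 Natural extension

We may assume that $A_0\subseteq B_0$. The *natural extension* $\underline E(A_0|B_0)$ is the supremum of those $\mu$ for which
$$A_0-\mu B_0\ge\sum_i\lambda_i(G_i+\varepsilon B_i)$$
holds for some $\varepsilon>0$ and $\boldsymbol\lambda\ge\mathbf0$ [19]. It is defined even for inconsistent assessments, when it may be infinite. Duality for each fixed $\varepsilon$ gives
$$\underline E(A_0|B_0)=\lim_{\varepsilon\downarrow0}\ \min\{P(A_0):P(B_0)=1,\ P(G_i+\varepsilon B_i)\ge0\text{ for }i=1,\dots,k\},\tag{8}$$
where $P$ ranges over measures and $\min\emptyset=\infty$.

### 3.2 Algorithms for computing natural extension

Give a small cone two more coordinates, with $0\le a_0\le b_0$.

**Algorithm 2**

(a) Run steps (a) and (b) of Algorithm 1, with the extra constraint $b_0=0$.

(b) Minimise $a_0$ over $\mathcal C$, subject to $b_0=1$ and $g_i\ge0$ for all remaining $i\in I$.

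**Lemma 8** *Algorithm 2 computes the limit (8), with $\mathcal C$ in place of the measures, in polynomial time.*

**PROOF.** As in Lemma 2, a removal does not change the minimum for any $\varepsilon>0$, because the point we add has $a_0=b_0=0$.

Consider the final set $I$. A point feasible in (b) is feasible for every $\varepsilon$, so the output is at least the limit. If the limit is finite, take minimisers as $\varepsilon\to0$. The sums $\sum_Ib_i$ stay bounded, since otherwise scaling and taking a limit would permit another removal. So, in the coordinates indexed by $I\cup\{0\}$, the minimisers have a limit point that is feasible in (b). ♦

**Proposition 6** *Inference is polynomial if the forms are all supermodular, all decreasing, or all increasing.*

**PROOF.** Delete assessments with $c_i=0$, and let $\varepsilon<\min_ic_i$. Then
$$G_i+\varepsilon B_i=(1-c_i+\varepsilon)A_i-(c_i-\varepsilon)N_i,$$
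where both bracketed coefficients are positive. It suffices to find a small cone, independent of $\varepsilon$, that gives the same minima in (8).

If the forms are supermodular, so are these functions. For each $\kappa\in\{0,1\}^K$, take a copy of the local cone with $p_j=\kappa_jp_0$ for $j\in K$. In it put $a_0=A_0(\kappa)p_0$ and $b_0=B_0(\kappa)p_0$. Let $\mathcal C$ be the sum of the copies.

Splitting a measure according to $\kappa$ gives a point of $\mathcal C$. Conversely, replace each summand of a point by the comonotone measure with the same mass and marginals. This preserves $a_0$ and $b_0$, and by Lemma 3 it does not decrease any $g_i+\varepsilon b_i$.

If the forms are decreasing, let $P'$ be the image of $P$ when all basic events outside $K$ are set to 0. Consider one assessment. If such an event fills a position that is 1 in every losing tuple, then $P'(N_i)=0$. Otherwise $P'(A_i)\ge P(A_i)$ and $P'(N_i)\le P(N_i)$. So feasibility and the objective in (8) are preserved, and measures on $2^{|K|}$ outcomes suffice. The increasing case is dual. ♦

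### 3.3 The hard cases

We need the known description of submodular sets [4,6], and include its short proof.

**Lemma 9** *If $N$ is submodular, its complement is $U\cup V$. Here $U$ is empty or equals $\{t:t\supseteq X\}$, and $V$ is empty or equals $\{t:t\cap Y=\emptyset\}$, for some sets of positions $X,Y$.*

**PROOF.** Let $U$ consist of the tuples with no losing superset, and $V$ of those with no losing subset. Suppose that $s'\subseteq s\subseteq s''$, where $s'$ and $s''$ lose. Submodularity for $s$ and $s'\cup(s''\setminus s)$ shows that $s$ loses. Hence $N^c=U\cup V$.

The set $N^c$ is closed under intersection. So is $U$, because any $w\supseteq s\cap t$ equals $(w\cup s)\cap(w\cup t)$. Thus a non-empty $U$ has a least element $X$. The argument for $V$ is dual. ♦

**Proposition 7** *Suppose that none of the conditions of Proposition 6 holds. From $H$ we can construct, in polynomial time, assessments and an event $D$ on a bounded number of basic events, such that:*

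*(a) if $H$ is colourable, the assessments AUL;*

*(b) $H$ is colourable if and only if some probability with $P(D)=1$ respects them.*

**PROOF.** If some minor is a comparison, use the construction of Proposition 3 with $D=\{z_0\ne z_1\}$. Otherwise use the reference probability of subsection 2.5. Let $D$ be the event that the $y_S$ have the values belonging to one of the ten states. All assessments will be calibrated. So we need only derive a colouring from a probability $P$ that respects them and has $P(D)=1$.

*The states.* Take a winning $a$ and a losing $n$ in any form. For each state $\beta$, fill the positions with events $y_S$ so that the tuple is $a$ in state $\beta$ and $n$ in all other states. This assessment forces $P(\beta)\ge R(\beta)$. Hence $P$ and $R$ agree on the states.

Rule (W) is now available for every face with no winning tuple. We switch to the face of a winning tuple, in a state where the colour events agree with that tuple under $R$. Rule (L) is available for a face with no losing tuple, provided we can switch to a face that loses almost surely in the chosen state, under both $P$ and $R$.

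*The colour events.* Take a form that is not decreasing, and a position that violates Definition 1(c). Describe each one-dimensional face in that direction by its results at 0 and at 1.

- If some face is (lose, win), it directly gives $P(x)\ge R(x)$.
- If some face is (lose, void), apply (W).
- Otherwise there are faces (void, win) and (lose, lose). Switch from the first to the second and apply (L).

In each case $P(x)\ge R(x)-O(\eta)$. A form that is not increasing gives the reverse inequality in the same way.

*The conflicts.* It remains to supply the functions $f$ of Lemma 5. The hypotheses are again self-dual. If some binary minor is not supermodular, use Lemma 6. Otherwise take a form $(A,N)$ that is not supermodular. If $\Delta N_F>0$ on some face, that face has no winning tuple, and (W) supplies $f=-N_F$.

We are left with the case where $N$ is submodular and $\Delta A_F<0$ on a face $F$, with free positions $Q$. No tuple of $F$ loses. If some face with the same free positions loses entirely, (L) supplies $f=A_F$. So assume that there is no such face.

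Apply Lemma 9. If $U$ were empty, then $Y$ would avoid $Q$, and the face with all fixed positions 1 would lose entirely. So $U$ is non-empty, and dually so is $V$. A tuple therefore loses exactly when it has $t_i=0$ and $t_j=1$ for some distinct $i\in X$ and $j\in Y$.

No such pair lies within $Q$, because $F$ has no losing tuple. No such pair avoids $Q$, because no face loses entirely. Fix one pair, and dualise if necessary so that $i\in Q$ and $j\notin Q$.

Consider two one-dimensional faces in direction $j$.

- When all other positions are 0, the tuple loses exactly when $t_j=1$.
- When all other positions are 1, it never loses. Otherwise $j\in X$ and there is $j'\in Y\setminus\{j\}$, necessarily in $Q$. But then $F$ would contain a losing tuple: use the pair $(i,j)$ if $t_j=1$ on $F$, and the pair $(j,j')$ if $t_j=0$.

Let $\beta$ be the auxiliary state in which no colour event occurs under $R$. For each colour event $x$, choose an auxiliary state $\beta'\ne\beta$ in which $x$ agrees with position $j$ of some winning tuple $a$. Make an assessment with $x$ in position $j$. Fill the other positions so that they are 0 in state $\beta$, agree with $a$ in state $\beta'$, and are 1 in all other states.

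This assessment has $R(N)=0<R(A)$, so $c=1$. It forces $x=0$ almost surely in state $\beta$ under $P$.

Now, for each conflict, switch from $F$ to a face with $t_j=1$ in state $\beta$. Position $i$ holds a colour event, so the tuple loses almost surely in that state. Rule (L) supplies $f=A_F$, and Lemma 5 completes the proof. ♦

**PROOF of Theorem 2.** Proposition 6 gives the tractable cases. In all other cases, Proposition 7, formula (8) and compactness show that $H$ is colourable exactly when $\underline E(D^c)=0$.

Suppose that natural extensions can be computed only for consistent assessments. Insert the assessments one at a time. If the first $i-1$ AUL, then the first $i$ AUL exactly when
$$\underline E(N_i|B_i)\le1-c_i,$$
where $\underline E$ is computed from the first $i-1$. Necessity follows from (2) and (8). For sufficiency, take a minimiser in (8) and add a small multiple of a measure that satisfies (2) for the first $i-1$.

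If one of these tests fails, $H$ is not colourable, by Proposition 7(a). If all succeed, we may ask for $\underline E(D^c)$. ♦

## 4 Conclusions

For every finite language of forms on Boolean arguments, with constants allowed, each of the two problems is either solved by a short sequence of polynomial-size linear programs or is NP-hard. In the hard cases, no method of row or column generation can run in polynomial time unless P = NP. Three questions remain.

(a) **Assessments without constants.** Theorem 2 is unchanged if constants are forbidden, since two basic events can replace them and $D$ can require them to be 0 and 1. Our hardness proofs for Theorem 1 do use constants. We have not classified consistency without them.

(b) **Coherence of lower probabilities.** This stronger form of consistency can be tested through $k$ natural extensions [19]. It is therefore polynomial in the tractable cases of Theorem 2. We have not determined its exact boundary.

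(c) **Variables with more than two values.** Comonotone distributions and outcomes of small weight both have analogues on larger finite domains. We do not know whether they account for all the tractable cases there.

## References

[1] K. A. Andersen and D. Pretolani, Easy cases of probabilistic satisfiability, *Annals of Mathematics and Artificial Intelligence* **33** (2001) 69–91.

[2] V. Biazzo, A. Gilio, T. Lukasiewicz and G. Sanfilippo, Probabilistic logic under coherence: complexity and algorithms, *Annals of Mathematics and Artificial Intelligence* **45** (2005) 35–81.

[3] G. Boole, *An Investigation of the Laws of Thought* (Walton and Maberly, London, 1854).

[4] D. Cohen, M. Cooper, P. Jeavons and A. Krokhin, Supermodular functions and the complexity of MAX CSP, *Discrete Applied Mathematics* **149** (2005) 53–72.

[5] G. Coletti, Coherent numerical and ordinal probabilistic assessments, *IEEE Transactions on Systems, Man and Cybernetics* **24** (1994) 1747–1754.

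[6] N. Creignou, A dichotomy theorem for maximum generalized satisfiability problems, *Journal of Computer and System Sciences* **51** (1995) 511–522.

[7] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science* **1** (1976) 237–267.

[8] G. Georgakopoulos, D. Kavvadias and C. H. Papadimitriou, Probabilistic satisfiability, *Journal of Complexity* **4** (1988) 1–11.

[9] A. Gilio, Algorithms for precise and imprecise conditional probability assessments, in: G. Coletti, D. Dubois and R. Scozzafava, eds., *Mathematical Models for Handling Partial Knowledge in Artificial Intelligence* (Plenum Press, New York, 1995) 231–254.

[10] B. Jaumard, P. Hansen and M. Poggi de Aragão, Column generation methods for probabilistic logic, *ORSA Journal on Computing* **3** (1991) 135–148.

[11] P. Kaski, H. Mannila and C. K. Mohapatra, Optimal union probability interval is NP-hard, arXiv:2605.03556 (2026).

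[12] L. Lovász, Submodular functions and convexity, in: *Mathematical Programming: The State of the Art* (Springer, Berlin, 1983) 235–257.

[13] T. Lukasiewicz, Probabilistic deduction with conditional constraints over basic events, *Journal of Artificial Intelligence Research* **10** (1999) 199–241.

[14] K. Natarajan, D. Padmanabhan and A. Ramachandra, Distributionally robust optimization through the lens of submodularity, preprint (2023).

[15] I. Pitowsky, Correlation polytopes: their geometry and complexity, *Mathematical Programming* **50** (1991) 395–414.

[16] T. J. Schaefer, The complexity of satisfiability problems, in: *Proceedings of the 10th ACM Symposium on Theory of Computing* (1978) 216–226.

[17] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, New York, 1986).

[18] J. Thapper and S. Živný, The complexity of finite-valued CSPs, *Journal of the ACM* **63** (2016), article 37.

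[19] P. Walley, R. Pelessoni and P. Vicig, Direct algorithms for checking coherence and making inferences from conditional probability assessments, technical report, Università di Trieste. A version appeared in *Journal of Statistical Planning and Inference* **126** (2004) 119–151. Numbered results refer to the report.
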